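# A Scale-Free Proof of the Coherence Estimates Between Hadamard Matrices and Daubechies Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing from binary measurements depends on the asymptotic incoherence between Walsh functions and wavelets. Antun established this property for Daubechies boundary wavelets of Lipschitz regularity $\alpha>0$. Deleting the first $2^p$ rows of the change of basis matrix leaves a coherence of $\mathcal O(2^{-p\min\{1,\alpha\}})$, and deleting the first $2^p$ columns leaves $\mathcal O(2^{-p})$.

The existing arguments move each wavelet to a reference scale by means of Walsh function identities, and then compare its scale with the sampling frequency. This text gives a proof in which neither step occurs. We bound a Walsh coefficient by the size of the support times a Hölder seminorm. For Hölder exponents up to $1/2$ this product cannot grow at finer scales, so one inequality covers the whole basis. Both estimates follow, with Antun's constant in the second. For $\alpha>1/2$ the same inequality gives the optimal rate $2^{-p}$ in the first.

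## Preface

### Overview of the text

Chapter 1 describes the problem and the earlier proofs. Chapters 2 and 3 contain definitions only. The entire proof of the main theorem of [2] is in section 4.1. Section 4.2 shows that the rate $2^{-p}$ cannot be improved, and is not needed for that proof.

# Chapter 1. Introduction

## 1.1 Motivation

A single-pixel camera measures inner products between a signal and patterns taking two values. The usual patterns are the rows of a Hadamard matrix or, in a continuous model, the Walsh functions. When the signal is sparse in wavelets, the number of measurements one needs depends on the size of the entries in the change of basis matrix $\mathbf U$.

**Definition 1.1 (Coherence).** The *coherence* of a matrix $\mathbf U=(u_{ml})_{m,l\in\mathbb N}$ is $\mu(\mathbf U):=\sup_{m,l}|u_{ml}|^2$. Let $\mathbf P_N^\perp$ be the projection which sets the first $N$ coordinates to zero. An isometry $\mathbf U$ is *asymptotically incoherent* if both $\mu(\mathbf P_N^\perp\mathbf U)$ and $\mu(\mathbf U\mathbf P_N^\perp)$ tend to zero as $N\to\infty$.

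For Walsh functions and Daubechies wavelets this property was shown by Antun [2, Thm. 6.3]. His proof has three stages.

1. Identities for dyadic addition and dilation express a Walsh coefficient of a wavelet through the Walsh transform of a function at a reference scale [2, Lem. 6.1].
2. The decay of that transform is estimated, separately for $\alpha<1$ and $\alpha\geqslant1$ [2, Lem. 6.2].
3. The basis is divided into scaling functions, wavelets coarser than the frequency and wavelets finer than it. The resulting bounds are maximized over the scale, using tabulated values of $\alpha$.

Later work on Walsh sampling with these wavelets retains the first stage. Since ordinary and dyadic translations differ, it also cuts the wavelet into pieces supported on unit intervals. See Adcock, Antun & Hansen [1, Lem. 6.6], Thesing & Hansen [9, Sec. 3.2.2] and Antun [3, Lem. 3.4].

## 1.2 A scale-free estimate

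We leave each wavelet where it is, and measure it by the product

$$(\text{size of the support})\times(\text{Hölder seminorm of order }\gamma).$$

At scale $j$ the first factor is multiplied by $2^{-j}$ and the second by $2^{j(1/2+\gamma)}$. For $\gamma\leqslant1/2$ the product is therefore bounded over the whole basis. Thus, by using *less* regularity than the wavelet has, we remove stages 1 and 3. Stage 2 becomes a single change of variables.

That change of variables is classical. It is the dyadic form of the shift by half a period, used by Fine [6, Sec. 4] to bound Walsh coefficients by a modulus of continuity. The exponent $1/2$ has a Fourier counterpart in the work of Jones, Adcock & Hansen [7], where the scale cancels against a decay of order $|\omega|^{-1/2}$. Our column estimate is, like Antun's, a bound on an $\mathcal L^1$-norm. What this text contributes is the use of the product above, which makes any rescaling of Walsh functions unnecessary.

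# Chapter 2. Wavelets

## 2.1 Boundary wavelets

For $g\colon\mathbb R\to\mathbb R$ we write $g_{j,k}(x):=2^{j/2}g(2^jx-k)$. Let $\phi$ and $\psi$ be the Daubechies scaling function and wavelet with $\nu$ vanishing moments, both supported on $[-\nu+1,\nu]$. Fix an integer $j_0$ with $2^{j_0}\geqslant2\nu$.

In the construction of Cohen, Daubechies & Vial [4] (see also [8, Sec. 7.5.3]), the wavelets on $[0,1]$ at scale $j\geqslant j_0$ are

$$
\psi^{\rm int}_{j,k}(x)=
\begin{cases}
2^{j/2}\psi_k^{\rm left}(2^jx), & 0\leqslant k<\nu,\\
2^{j/2}\psi(2^jx-k), & \nu\leqslant k<2^j-\nu,\\
2^{j/2}\psi^{\rm right}_{2^j-1-k}(2^jx-2^j), & 2^j-\nu\leqslant k<2^j.
\end{cases}
$$

The scaling functions $\phi^{\rm int}_{j,k}$ have the same form. We let $\{\rho_l\}_{l\in\mathbb N}$ be the resulting orthonormal basis of $\mathcal L^2([0,1])$, listed as

$$
\phi^{\rm int}_{j_0,0},\dots,\phi^{\rm int}_{j_0,2^{j_0}-1},\ \psi^{\rm int}_{j_0,0},\dots,\psi^{\rm int}_{j_0,2^{j_0}-1},\ \psi^{\rm int}_{j_0+1,0},\dots \tag{2.1}
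$$

By construction, each left or right function is the restriction to a half-line of a finite linear combination of the functions $\phi(2\cdot{}-r)$, $r\in\mathbb Z$. The restriction is supported on an interval of length at most $2\nu-1$. The functions $\phi$ and $\psi$ are themselves finite combinations of this kind. We record this as follows.

**(W1)** There is a finite set $\mathcal G$ of finite linear combinations of the functions $\phi(2\cdot{}-r)$ such that every basis function at scale $j$ agrees on $[0,1]$ with $g_{j,k}$ for some $g\in\mathcal G$ and $k\in\mathbb Z$.

**(W2)** Every wavelet at scale $j$ is supported on an interval of length at most $(2\nu-1)2^{-j}\leqslant2^{j_0-j}$.

## 2.2 Wavelet regularity

For a compactly supported $f\colon\mathbb R\to\mathbb R$ and $0<\gamma\leqslant1$, put

$$
[f]_\gamma:=\sup_{x\neq y}\frac{|f(x)-f(y)|}{|x-y|^\gamma},
\qquad
A_\gamma(f):=|\operatorname{supp}f|\cdot[f]_\gamma ,
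$$

where $|\operatorname{supp}f|$ is the Lebesgue measure of the support.

As in [2], $\alpha>0$ denotes the common uniform Lipschitz regularity of $\phi$ and $\psi$ [8, Def. 6.1]. From this hypothesis we use only that $[\phi]_\gamma<\infty$ for $0<\gamma<\min\{1,\alpha\}$. Every $g\in\mathcal G$ inherits this property and has compact support, so

$$
K_\gamma:=\max_{g\in\mathcal G}A_\gamma(g)^2<\infty
\qquad\text{for }0<\gamma<\min\{1,\alpha\}. \tag{2.2}
$$

# Chapter 3. Hadamard transform

Write $n\in\mathbb Z_+$ and $x\in[0,1)$ in binary as $n=\sum_{i\geqslant1}n_i2^{i-1}$ and $x=\sum_{i\geqslant1}x_i2^{-i}$, taking the terminating expansion when there is one.

**Definition 3.1.** The *Paley enumerated Walsh functions* are

$$w_n(x):=(-1)^{\sum_{i\geqslant1}n_ix_i},\qquad n\in\mathbb Z_+ .$$

They form an orthonormal basis of $\mathcal L^2([0,1])$. Sampling the first $2^R$ of them at the points $k2^{-R}$, $0\leqslant k<2^R$, gives a Hadamard matrix. We write $\langle f,w_n\rangle=\int_0^1f(x)w_n(x)\,\mathrm dx$, also when $f$ is defined on all of $\mathbb R$.

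# Chapter 4. Coherence between Walsh functions and orthonormal wavelets

## 4.1 Asymptotic coherence estimate

**Lemma 4.1.** *Let $0<\gamma\leqslant1$, and let $f\colon\mathbb R\to\mathbb R$ be compactly supported with $[f]_\gamma<\infty$. For all integers $p\geqslant0$ and $n\geqslant2^p$,*

$$|\langle f,w_n\rangle|\leqslant A_\gamma(f)\,2^{-p\gamma}.$$

*Proof.* Let $i$ be the largest index with $n_i=1$, so that $i>p$. Let $\tau\colon[0,1)\to[0,1)$ flip the digit $x_i$. This map exchanges the two halves of each dyadic interval of length $2^{1-i}$. It is therefore a measure preserving involution with $|\tau x-x|=2^{-i}$. Since $w_n(\tau x)=-w_n(x)$,

$$
\langle f,w_n\rangle=\frac12\int_0^1\big(f(x)-f(\tau x)\big)\,w_n(x)\,\mathrm dx. \tag{4.1}
$$

The integrand has modulus at most $[f]_\gamma2^{-p\gamma}$. It vanishes unless $x$ or $\tau x$ lies in $\operatorname{supp}f$, and the set of such $x$ has measure at most $2|\operatorname{supp}f|$. $\square$

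The estimates (4.2) and (4.3) below are those of [2, Thm. 6.3]. As in the proof given there, the rows of $\mathbf U$ correspond to Walsh functions and the columns to wavelets.

**Theorem 4.2.** *Let $\{\rho_l\}_{l\in\mathbb N}$ be the boundary wavelet basis (2.1), with $\nu$ vanishing moments and uniform Lipschitz regularity $\alpha>0$. Let $\mathbf U$ have the entries $u_{ml}=\langle\rho_l,w_{m-1}\rangle$. Put $\beta=\min\{1,\alpha\}$, and let $D$ be the largest supremum norm among $\psi_{j_0,0}$ and the $2\nu$ boundary wavelets at scale $j_0$. Then for all $p\geqslant j_0$,*

$$\mu(\mathbf P_{2^p}^\perp\mathbf U)\leqslant K_{\beta/2}\,2^{-p\beta}, \tag{4.2}$$

$$\mu(\mathbf U\mathbf P_{2^p}^\perp)\leqslant 2^{-(p-j_0)}D^2. \tag{4.3}$$

*If $\alpha>1/2$, then also*

$$\mu(\mathbf P_{2^p}^\perp\mathbf U)\leqslant K_{1/2}\,2^{-p}. \tag{4.4}$$

*Proof.* Let $0<\gamma\leqslant1/2$ with $\gamma<\beta$. For $g\in\mathcal G$, $j\geqslant0$ and $k\in\mathbb Z$,

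$$
A_\gamma(g_{j,k})=2^{-j}|\operatorname{supp}g|\cdot2^{j/2+j\gamma}[g]_\gamma
=2^{j(\gamma-1/2)}A_\gamma(g)\leqslant A_\gamma(g). \tag{4.5}
$$

By (W1) and lemma 4.1, it follows that

$$|\langle\rho_l,w_n\rangle|^2\leqslant K_\gamma\,2^{-2p\gamma}\qquad\text{for all }l\in\mathbb N\text{ and }n\geqslant2^p.$$

The choice $\gamma=\beta/2$ gives (4.2). When $\alpha>1/2$, the choice $\gamma=1/2$ gives (4.4).

The columns $l>2^p$ belong to wavelets at scales $j\geqslant p$. A wavelet at scale $j$ is bounded by $2^{(j-j_0)/2}D$. Since $|w_n|=1$, (W2) gives

$$|\langle\rho_l,w_n\rangle|\leqslant2^{j_0-j}\cdot2^{(j-j_0)/2}D\leqslant2^{-(p-j_0)/2}D$$

for every $n$. Squaring gives (4.3). $\square$

No numerical value of $\alpha$ was used. The known values, $\alpha\approx0.55$ for $\nu=2$ and $\alpha>1$ for $\nu\geqslant3$ [5, Ch. 7], show that (4.4) applies for every $\nu\geqslant2$. This sharper rate also appears within Antun's proof, though not in his statement.

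**Remark 4.3.** The sequency ordered Walsh functions are $(-1)^{\sum_i(n_i+n_{i+1})x_i}$. The index $i$ chosen in lemma 4.1 satisfies $n_i+n_{i+1}=1$, so $\tau$ reverses their sign as well. The proof therefore applies unchanged to this ordering.

## 4.2 Accuracy of the results

The shorter argument loses no information about individual scales. The equalities in (4.5) hold for every $\gamma\in(0,1]$ with $[\phi]_\gamma<\infty$. For such $\gamma$, a basis function $\rho_l$ at scale $j$ and $n\geqslant2^p$, lemma 4.1 gives

$$|\langle\rho_l,w_n\rangle|^2\leqslant K_\gamma\,2^{-j}\,2^{-2\gamma(p-j)}.$$

Suppose $[\phi]_1<\infty$, as is the case for $\nu\geqslant3$, and let $p\geqslant j_0$. Using $\gamma=1$ for $j\leqslant p$ and the column estimate for $j>p$, we obtain $|\langle\rho_l,w_n\rangle|^2\leqslant C\,2^{-p}2^{-|p-j|}$, with $C$ depending only on the basis. This is a local coherence bound of the kind proved in [1, Thm. 6.7].

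It is known that no isometry has a row coherence of order $N^{-1-\epsilon}$ with $\epsilon>0$ [7]. For our matrix, one entry gives a lower bound for both coherences at each $p$.

**Proposition 4.4.** *For the matrix $\mathbf U$ of theorem 4.2 there is a $c>0$ such that, for all $p\geqslant j_0$,*

$$\min\big\{\mu(\mathbf P_{2^p}^\perp\mathbf U),\ \mu(\mathbf U\mathbf P_{2^p}^\perp)\big\}\geqslant c\,2^{-p}.$$

*Proof.* Choose an integer $a\geqslant1$ with $2^{-a}\|\psi\|_1^2\leqslant1/4$. Choose an integer $b\geqslant0$ and a function $s$, constant on the dyadic intervals of length $2^{-b}$, with $\|\psi-s\|_2^2\leqslant1/4$. Put $j=p+a$. As $2^j>2\nu$, the function $f=\psi_{j,\nu}$ belongs to the basis, and its index exceeds $2^p$. We have

$$\sum_{n<2^p}|\langle f,w_n\rangle|^2\leqslant2^p\|f\|_1^2=2^{-a}\|\psi\|_1^2\leqslant\tfrac14 .$$

Equation (4.1) holds for every integrable function, and it shows that $\langle s_{j,\nu},w_n\rangle=0$ for $n\geqslant2^{j+b}$. Bessel's inequality then gives

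$$\sum_{n\geqslant2^{j+b}}|\langle f,w_n\rangle|^2\leqslant\|f-s_{j,\nu}\|_2^2\leqslant\tfrac14 .$$

By Parseval's identity, the terms with $2^p\leqslant n<2^{j+b}$ sum to at least $1/2$. One of them is therefore at least $2^{-p-a-b-1}$. The corresponding entry occurs in both $\mathbf P_{2^p}^\perp\mathbf U$ and $\mathbf U\mathbf P_{2^p}^\perp$. $\square$

## 4.3 Summary

Antun's row estimate follows from the change of variables (4.1) and the scaling relation (4.5). His column estimate follows from the height and width of a wavelet. The proof uses two properties of a Walsh function: it has modulus one, and it changes sign when one binary digit is flipped. In the row estimate, scaling functions, boundary wavelets and interior wavelets at all scales are handled by the same inequality. For $\alpha>1/2$, both coherences are of exact order $2^{-p}$.

# Bibliography

Numbered references to [1], [3] and [9] follow the arXiv versions.

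[1] Ben Adcock, Vegard Antun, and Anders C. Hansen. "Uniform recovery in infinite-dimensional compressed sensing and applications to structured binary sampling". arXiv:1905.00126 (2019).

[2] Vegard Antun. *Coherence Estimates Between Hadamard Matrices and Daubechies Wavelets*. Master's thesis, University of Oslo, 2016.

[3] Vegard Antun. "Recovering wavelet coefficients from binary samples using fast transforms". arXiv:2106.00554 (2021).

[4] Albert Cohen, Ingrid Daubechies, and Pierre Vial. "Wavelets on the interval and fast wavelet transforms". In: *Applied and Computational Harmonic Analysis* 1.1 (1993), pp. 54–81.

[5] Ingrid Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.

[6] Nathan J. Fine. "On the Walsh functions". In: *Transactions of the American Mathematical Society* 65.3 (1949), pp. 372–414.

[7] Alex D. Jones, Ben Adcock, and Anders C. Hansen. "On asymptotic incoherence and its implications for compressed sensing of inverse problems". arXiv:1402.5324 (2014).

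[8] Stéphane Mallat. *A Wavelet Tour of Signal Processing: The Sparse Way*. Third edition. Academic Press, 2008.

[9] Laura Thesing and Anders C. Hansen. "Non-uniform recovery guarantees for binary measurements and infinite-dimensional compressed sensing". arXiv:1909.01143 (2019).
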